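\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\PM}{\boldsymbol{P}_{\!M}}
\newcommand{\rem}{\medskip\noindent\textsc{Remark:}\hspace{0.5em}}

\title{\bf A short proof of the condition number estimate for scattered
data approximation by cosine polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares approximation of scattered data on $[0,1]$ by cosine
polynomials of degree $M$ leads to a scaled Toeplitz+Hankel matrix. Grishin
and Strohmer proved that for trapezoidal weights its condition number is at
most $(1+\delta M)^2/(1-\delta M)^2$, provided that $\delta M<1$. Here
$\delta$ is the largest gap in the sampling set after reflection at the
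endpoints. The earlier proofs of such estimates that we know replace the
polynomial by a piecewise constant or piecewise linear function and control
the error by Wirtinger's inequality. We give a self-contained proof that
needs neither step. We multiply the square of the polynomial by one explicit
bounded function, differentiate, and complete a square. The lower and the
upper eigenvalue bound correspond to the two signs of a parameter. Finally we
show that, for the same weights and gap condition, two other multipliers give
the best constants that are valid for all continuously differentiable
functions obeying the same Bernstein inequality.
\end{abstract}

\section{Introduction}
\label{s:intro}

A recurring task in signal processing and in the geosciences is to fit a
smooth function to values measured at irregularly placed points
$x_1<\dots<x_r$ of the interval $[0,1]$. Trigonometric polynomials are a
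convenient model, but they force the fit to be periodic. Grishin and
Strohmer~\cite{GS} proposed to reflect the data at the endpoints instead,
which amounts to fitting a cosine polynomial $p$ of some degree $M$. The
matrix $A$ of the normal equations then has Toeplitz+Hankel structure, so
that fast cosine transforms can be used in a conjugate gradient iteration.

The stability and speed of this iteration depend on the condition number
$\kappa(A)$. The main theorem of~\cite{GS} describes the structure of $A$ and
bounds $\kappa(A)$ in advance. Suppose that the weights $w_j$ are those of
the trapezoidal rule, and let $\delta$ be the largest gap, counting the gaps
between the outermost points and their mirror images. If $\delta M<1$, then
\begin{equation}
(1-\delta M)^2\|p\|_2^2\le\sum_{j=1}^r w_j\,p(x_j)^2
\le(1+\delta M)^2\|p\|_2^2,
\label{sampling}
\end{equation}
and $\kappa(A)$ is at most the quotient of the two constants.

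Estimates of this type are due to Gr\"ochenig~\cite{Gro92,Gro93}, see
also~\cite{FGS}, and the proof in~\cite{GS} follows his method. One forms the
step function $\sigma$ whose value at $x$ is the value of $p$ at the nearest
sampling point. On each interval $I$ between a sampling point and an adjacent
midpoint, one applies to $f=p-\sigma$ Wirtinger's inequality~\cite{HLP}
\begin{equation}
\int_I f^2\,dx\le\frac{4|I|^2}{\pi^2}\int_I (f')^2\,dx
\qquad\text{($f=0$ at one endpoint of $I$)}.
\label{wirt}
\end{equation}
Summation and Bernstein's inequality give
$\|p-\sigma\|_2\le\delta M\|p\|_2$. In~\cite{GS} the step function is then
projected onto the cosine polynomials and the resulting operator is inverted.
These two steps can be replaced by the triangle inequality, which gives the
simplest earlier proof of~\eqref{sampling} that we know.

Later work keeps this pattern, see for instance~\cite{AGH,GK}. Kulikov,
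Nazarov and Sodin~\cite{KNS} subtract a piecewise linear function before
applying Wirtinger's inequality. Recently Gagnaire~\cite{Gag} has improved
Gr\"ochenig's constants by combining~\eqref{wirt} with an additional estimate
for the integral of the error.

With~\eqref{wirt} taken as given, the step function argument is only a few
lines long. But~\eqref{wirt} carries the real difficulty, since its sharp
constant is what allows $\delta$ to go all the way up to $1/M$. It is usually
proved by expanding a reflected function in a Fourier series, or by
completing a square with a multiplier that has a pole. A complete proof
of~\eqref{sampling} thus has three stages. One subtracts $\sigma$ so that
boundary terms vanish, one proves and applies~\eqref{wirt}, and one undoes
the subtraction.

Is it necessary to remove the boundary terms at all? Can one computation give
both sides of~\eqref{sampling}? We show that for a suitable multiplier
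without a pole the boundary terms can be kept, and that they produce the sum
in~\eqref{sampling}. The three stages then collapse into one, which is the
classical computation behind~\eqref{wirt} with one more algebraic identity.
No approximating function, triangle inequality or limit at a pole is needed,
and the proof quotes nothing beyond elementary calculus and linear algebra.
This is the sense in which it is simpler.

The paper has two further sections. In Section~\ref{s:main} we state the
theorem of Grishin and Strohmer and prove all three of its parts. In
Section~\ref{s:sharp}, which is not needed for that proof, we obtain sharper
constants by changing the multiplier.

\medskip

Completing a square by means of a Riccati equation goes back to Legendre's
work on the second variation. It is a standard route to inequalities of
Wirtinger type, see \cite[Chapter~VII]{HLP} and \cite{Bee,FK}.
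Differentiating $p^2$ times a piecewise linear function is the idea behind
Gallagher's proof of the large sieve inequality~\cite{Gal}. The estimate that
we obtain on a single gap can also be deduced from~\eqref{wirt}, and it is
closely related to \cite[Lemmas~1 and~2]{KNS}. Our contribution is the
multiplier~\eqref{mult} and the direct proof of~\eqref{sampling} that it
provides.

\section{Maximal gaps, multipliers, and the condition number}
\label{s:main}

We use the notation of~\cite{GS}. The space $\PM$ consists of the functions
\begin{equation}
p(x)=\frac{c_0}{\sqrt2}+\sum_{k=1}^M c_k\cos(\pi kx),
\qquad c=(c_0,\dots,c_M)^T\in\mathbb R^{M+1}.
\label{cospol}
\end{equation}
For functions, $\|\cdot\|_2$ is the norm of $L^2[0,1]$. The orthogonality of
the cosines, and of the sines, on $[0,1]$ gives Parseval's identity and
Bernstein's inequality,
\begin{equation}
\|p\|_2^2=\frac12\|c\|_2^2,\qquad
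\|p'\|_2^2=\frac{\pi^2}{2}\sum_{k=1}^M k^2c_k^2\le\pi^2M^2\|p\|_2^2 .
\label{bern}
\end{equation}

Let $0\le x_1<\dots<x_r\le1$ be sampling points with real sampling values
$s_j$ and weights $w_j>0$. The approximation problem is
\begin{equation}
\min_{p\in\PM}\ \sum_{j=1}^r w_j\,\big(p(x_j)-s_j\big)^2 .
\label{lsp}
\end{equation}
Put $d_0=1/\sqrt2$ and $d_1=\dots=d_M=1$, and let
\[
V_{j,k}=d_k\sqrt{w_j}\cos(\pi kx_j),\qquad s^{(w)}_j=\sqrt{w_j}\,s_j,
\qquad 1\le j\le r,\quad 0\le k\le M.
\]
Since $(Vc)_j=\sqrt{w_j}\,p(x_j)$, the sum in~\eqref{lsp} equals
$\|Vc-s^{(w)}\|_2^2$. The normal equations are $Ac=b$ with $A=V^TV$ and
$b=V^Ts^{(w)}$, and we have
\begin{equation}
c^TAc=\sum_{j=1}^r w_j\,p(x_j)^2 .
\label{form}
\end{equation}

\begin{theorem}[Grishin and Strohmer {\cite[Theorem~2.1]{GS}}]
\label{th:main}
In the setting above the following statements hold.

\noindent
(i) We have $A=D(T+H)D$, where $D=\diag(d_0,\dots,d_M)$, and the Toeplitz
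matrix $T$ and the Hankel matrix $H$ have the entries
\[
T_{k,l}=a_{|k-l|},\qquad H_{k,l}=a_{k+l},\qquad\text{with}\quad
a_n=\frac12\sum_{j=1}^r w_j\cos(\pi nx_j).
\]
(ii) If $M<r$, then $A$ is invertible, and the unique solution
of~\eqref{lsp} has the coefficient vector $A^{-1}b$.

\noindent
(iii) Put $x_0=-x_1$ and $x_{r+1}=2-x_r$, and let
\begin{equation}
w_j=\frac{x_{j+1}-x_{j-1}}2\quad(1\le j\le r),\qquad
\delta=\max_{0\le j\le r}(x_{j+1}-x_j).
\label{weights}
\end{equation}
If $M\ge1$ and $\delta<1/M$, then~\eqref{sampling} holds for all $p\in\PM$,
and
\begin{equation}
\kappa(A)\le\frac{(1+\delta M)^2}{(1-\delta M)^2}.
\label{cond}
\end{equation}
\end{theorem}

\begin{proof}
Parts (i) and (ii) are routine and are proved essentially as in~\cite{GS}.

(i) The product formula for the cosine gives
\[
A_{k,l}=d_kd_l\sum_{j=1}^r w_j\cos(\pi kx_j)\cos(\pi lx_j)
=d_kd_l\,\big(a_{|k-l|}+a_{k+l}\big).
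\]

(ii) By the same formula and induction on $k$, every $p\in\PM$ is an
algebraic polynomial of degree at most $M$ in $\cos(\pi x)$. The $r>M$
numbers $\cos(\pi x_j)$ are distinct, so~\eqref{form} vanishes only for
$p=0$, that is, for $c=0$. Hence $A$ is positive definite. For $c=A^{-1}b$
and every $e\in\mathbb R^{M+1}$ we have
$\|V(c+e)-s^{(w)}\|_2^2=\|Vc-s^{(w)}\|_2^2+e^TAe$, so $c$ is the unique
minimizer.

(iii) Let $\eps$ be either of the numbers $\pm\delta M$. For $|u|\le\pi/2$
put $v=u\cot u\in[0,1]$, with $v=1$ at $u=0$, and define the multiplier
\begin{equation}
g(u)=\frac{\eps u}{N},\qquad N=1-\eps+\eps v .
\label{mult}
\end{equation}
The denominator lies between $1-\eps>0$ and $1$, so $g$ is smooth and odd.
Since $v-uv'=u^2+v^2$, the quotient rule gives
$g'=g^2+\eps(1-\eps+\eps v^2)/N^2$. Moreover
$1-\eps+\eps v^2=N^2+\eps(1-\eps)(1-v)^2$, and therefore
\begin{equation}
g'\ge\eps+g^2 .
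\label{ric}
\end{equation}
With $K=\eps/(1-\eps)$ we also have
\begin{equation}
g(u)\le Ku\qquad(0\le u\le\pi/2),
\label{slope}
\end{equation}
because $Ku-g(u)=\eps^2uv/\big((1-\eps)N\big)$.

Let $\nu=\pi/\delta$. On the gap $[x_j,x_{j+1}]$, of length $h_j$ and with
midpoint $y_j$, put $u=\nu(x-y_j)$, so that $|u|\le\pi/2$.
By~\eqref{ric},
\begin{equation}
\frac1\nu\,\frac{d}{dx}\big(g(u)\,p^2\big)
=g'p^2+\frac{2gpp'}{\nu}
\ \ge\ \eps p^2+\Big(gp+\frac{p'}{\nu}\Big)^2-\frac{(p')^2}{\nu^2}
\ \ge\ \eps p^2-\frac{(p')^2}{\nu^2}.
\label{square}
\end{equation}
We integrate this over $[0,1]$, one gap at a time. The endpoints $0=y_0$ and
$1=y_r$ contribute nothing, since $g(0)=0$. As $g$ is odd, each sampling
point $x_j$ contributes
\[
\frac{g(\nu h_{j-1}/2)+g(\nu h_j/2)}{\nu}\;p(x_j)^2 ,
\]
which is at most $Kw_j\,p(x_j)^2$ by~\eqref{slope}. Thus
\begin{equation}
K\sum_{j=1}^r w_j\,p(x_j)^2\ \ge\
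\eps\|p\|_2^2-\frac{\delta^2}{\pi^2}\|p'\|_2^2 .
\label{master}
\end{equation}
By~\eqref{bern} the right-hand side is at least $(\eps-\eps^2)\|p\|_2^2$, and
so
\[
\eps\sum_{j=1}^r w_j\,p(x_j)^2\ \ge\ \eps\,(1-\eps)^2\|p\|_2^2 .
\]
For $\eps=\delta M$ this is the lower bound in~\eqref{sampling}, and for
$\eps=-\delta M$ it is the upper bound. By~\eqref{bern} and~\eqref{form}, the
eigenvalues of $A$ lie between $\frac12(1-\delta M)^2$ and
$\frac12(1+\delta M)^2$. This proves~\eqref{cond}.
\end{proof}

\rem
The choice of multiplier is explained by the formula
\[
\frac{\eps}{g(u)}=\frac{1-\eps}{u}+\frac{\eps}{\tan u}.
\]
It shows that $g/\eps$ is a weighted harmonic mean of $u$ and $\tan u$, with
one negative weight if $\eps<0$. These two functions solve $F'=1+\eps F^2$
for $\eps=0$ and $\eps=1$. The first is Gallagher's multiplier, and the
second is the multiplier with a pole that proves~\eqref{wirt}. In terms of
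$G=1/F$ the equation reads $-G'=G^2+\eps$, so~\eqref{ric} just expresses the
convexity of the square.

\rem
The statement in~\cite{GS} does not specify the range of $j$ in the
definition of $\delta$. The two outer gaps must be included, as they are in
the proof given there. Indeed, for $M=1$ and the two points
$\frac12\pm\eta$ we get $A=\diag(\frac12,\sin^2\pi\eta)$, whose condition
number is unbounded as the inner gap $2\eta$ tends to zero. Also, the lower
right corner of the matrix $H$ displayed in~\cite{GS} has its indices shifted
by one. We have used the formula $H_{k,l}=a_{k+l}$ from the proof there.

\section{Sharper estimates from other multipliers}
\label{s:sharp}

The derivation of~\eqref{master} applies to every real function
$f\in C^1[0,1]$ in place of $p$. It also applies to any real numbers $\eps,K$
and any odd $C^1$ function $g$ on $[-\pi/2,\pi/2]$ that satisfy~\eqref{ric}
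and~\eqref{slope}. We designed the multiplier~\eqref{mult} to produce exactly
the constants in~\eqref{sampling}. If we solve~\eqref{ric} with equality, the
constants become less explicit but optimal in the following sense.

For $0<t<1$ put $\tau=\pi t/2$ and
\[
L(t)=\sup_{0<\alpha<\pi/2}\Big(1-\frac{\tau^2}{\alpha^2}\Big)\alpha\cot\alpha,
\qquad
U(t)=\inf_{\beta>0}\Big(1+\frac{\tau^2}{\beta^2}\Big)\beta\coth\beta .
\]

\begin{theorem}
\label{th:sharp}
Let $0<t<1$, and let $w_j$ and $\delta$ be given by~\eqref{weights}.

\noindent
(i) Every real $f\in C^1[0,1]$ with $\|f'\|_2\le(\pi t/\delta)\|f\|_2$
satisfies
\begin{equation}
L(t)\,\|f\|_2^2\le\sum_{j=1}^r w_jf(x_j)^2\le U(t)\,\|f\|_2^2 .
\label{sharp}
\end{equation}
(ii) For the sampling set $\{0,1\}$, each bound in~\eqref{sharp} is attained
by a nonzero $f$ in this class. Moreover $(1-t)^2\le L(t)$ and
$U(t)\le(1+t)^2$.

\noindent
(iii) If $M\ge1$ and $\delta<1/M$, then
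$\kappa(A)\le U(\delta M)/L(\delta M)$.
\end{theorem}

\begin{proof}
(i) For such $f$ the right-hand side of~\eqref{master} is at least
$(\eps-t^2)\|f\|_2^2$. We use the two choices
\begin{align*}
g(u)&=\lambda\tan(\lambda u), & \lambda&=2\alpha/\pi, & \eps&=\lambda^2,
 & K&=\lambda^2\,\frac{\tan\alpha}{\alpha},\\
g(u)&=-\lambda\tanh(\lambda u), & \lambda&=2\beta/\pi, & \eps&=-\lambda^2,
 & K&=-\lambda^2\,\frac{\tanh\beta}{\beta}.
\end{align*}
Both satisfy~\eqref{ric} with equality. Both are convex on $[0,\pi/2]$ with
$g(0)=0$ and $g(\pi/2)=K\pi/2$, which gives~\eqref{slope}.
Dividing~\eqref{master} by $K$ and optimizing over $\alpha$ or $\beta$, we
obtain~\eqref{sharp}.

(ii) Here $\delta=1$, $\nu=\pi$ and $u=\pi(x-\frac12)$. Take
$f=\cos(\lambda u)$ for the first multiplier and $f=\cosh(\lambda u)$ for the
second. In both cases $gf+f'/\nu=0$, so equality holds in~\eqref{square} and
hence in~\eqref{master}. The quotient $\|f'\|_2^2/(\pi^2\|f\|_2^2)$ equals
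\[
\frac{4\alpha^2}{\pi^2}\cdot\frac{2\alpha-\sin2\alpha}{2\alpha+\sin2\alpha}
\qquad\text{and}\qquad
\frac{4\beta^2}{\pi^2}\cdot\frac{\sinh2\beta-2\beta}{\sinh2\beta+2\beta},
\]
respectively. By continuity each expression takes every value in $(0,1)$. We
choose $\alpha$ and $\beta$ so that the value is $t^2$. Then
$\sum_j w_jf(x_j)^2/\|f\|_2^2$ is equal to one of the numbers in the
definition of $L(t)$, respectively $U(t)$, and by (i) it is equal to $L(t)$,
respectively $U(t)$. The multiplier~\eqref{mult} with $\eps=\pm t$ shows that
these same two quotients lie between $(1-t)^2$ and $(1+t)^2$.

(iii) Apply (i) with $t=\delta M$, and use~\eqref{bern} and~\eqref{form}.
\end{proof}

\rem
The numerical gain is modest. For $\delta M=\frac12$ the bound~\eqref{cond}
is $9$, and the corresponding quotient of the constants that
Gagnaire~\cite{Gag} obtains on the real line is about $7.69$. Taking
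$\alpha=9/8$ and $\beta=5/4$ above gives $\kappa(A)<7.5$. The optimality in
(ii) refers to the class of functions in (i). We do not claim that $L$ and
$U$ are optimal for the smaller class of cosine polynomials.

\end{document}
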